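\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\hphi}{\widehat{\phi}}
\newcommand{\pto}{\overset{p}{\rightarrow}}
\newcommand{\dto}{\overset{d}{\rightarrow}}
\newcommand{\eop}{\quad$\blacksquare$\medskip}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

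\title{Large sample properties of GMM estimators under identification of any finite order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent JEL classification: C12, C13.\medskip

\noindent Keywords: Generalized Method of Moments (GMM), higher-order local identification, multiple roots, Puiseux expansion, rank deficiency, rate of convergence.

\begin{center}
\textbf{Abstract}
\end{center}

Dovonon and Hall (2018) and Kruiniger (2026) studied the limiting distribution of the GMM estimator when the expected Jacobian has a rank deficiency of one and local identification holds at second order. We remove both restrictions: the rank deficiency is arbitrary, and identification may hold at any finite order. Under a nondegeneracy condition on the sampling error of the Jacobian, we show that, with probability tending to one, the GMM estimators are exact solutions of a polynomial least squares problem with asymptotically normal data. It follows that every non-constant analytic function of the estimator has a nondegenerate limiting distribution. The rate is a rational power of the sample size and may differ between finitely many events. An overidentified model has a unique estimator with probability tending to one. In an exactly identified model the estimators can form a finite set of exact roots, and we obtain their joint limit. We give explicit formulae for a class that contains all second-order identified models and all models with a rank deficiency of one. These formulae show that in the exactly identified case treated by Kruiniger no expansion of the objective function can determine the sign of the estimation error. The weight matrix only has to be consistent.

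\newpage

\section{Introduction}

A nonlinear moment condition model can identify its parameter vector even though the expected Jacobian is rank deficient. The GMM estimator is then consistent, but its limiting distribution is hard to find. The leading term of the objective function usually has several minimizers, and may have a continuum of them, so the position of the estimator is decided by terms that vanish in the limit.

Sargan (1983) analysed this problem for IV estimators with a rank deficiency of one. Rotnitzky et al.\ (2000) treated likelihood models with a rank deficiency of one and any order of identification. They separated even from odd orders and used a higher-order term to determine the sign of the estimation error. For GMM, Dovonon and Renault (2009, 2013) defined second-order local identification and obtained rates of convergence and the behaviour of the overidentification test. Dovonon and Hall (2018), henceforth DH, found the limiting distribution of the estimator under second-order identification with a rank deficiency of one, provided that a certain random variable $\cR_1$ has no atom at zero. Kruiniger (2026) showed that $\cR_1=0$ under exact identification. His Theorem 1, which is our starting point, gives the distribution of DH for overidentified models and proposes another one for exactly identified models. He leaves larger rank deficiencies and higher orders of identification open and states conjectures about both.

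For larger rank deficiencies there are results on tests (Dovonon, Hall and Kleibergen, 2020; Amengual, Bei and Sentana, 2025) and on estimators that exploit a known form of the deficiency (Lee and Liao, 2018). Radchenko (2008) gives limit theorems for M-estimators with mixed rates, which apply once suitable scalings and limit criteria with unique minimizers have been found. We are not aware of a general result on the distribution of the GMM estimator itself.

This paper provides one. Theorem 1 covers every rank deficiency, every finite order of identification and every number of moment conditions. For analytic moment functions, its identification requirement is just global identification. Theorem 2 makes the limit explicit, as the solution of two successive minimizations, for all second-order identified models and all models with a rank deficiency of one. Corollary 1 contains part (a) of Kruiniger's theorem under weaker conditions, corrects part (b), and finds the rate and the distribution of the estimator on the event where the known limit is zero.

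The proof of Theorem 1 draws on three existing ideas. The first is approximation by a tangent cone, due to Chernoff (1954) and developed for semialgebraic models by Drton (2009). The second is the Puiseux expansion with parameters of Paw\l ucki (1984). The third is that a generic perturbation makes a minimizer unique and gives the objective function quadratic growth, see Drusvyatskiy, Ioffe and Lewis (2016) and, for uniqueness, Cox (2020). These last results concern a fixed problem, whereas ours degenerates as the sample grows. The main new steps are a growth bound that holds uniformly along this degeneration and an exact absorption of all remainder terms into the data of a polynomial problem.

Section 2 sets up the model and Section 3 introduces identification of finite order. Section 4 states and discusses the results, and Section 5 concludes. All proofs are in the appendix.

\section{GMM under first-order identification}

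Let $g(X,\phi)$ be a $q\times1$ vector of functions that are continuous in $\phi\in\Phi\subset\R^p$, where $q\ge p$. Given observations $X_1,\dots,X_T$, put
\[
m(\phi)=E[g(X,\phi)],\qquad m_T(\phi)=T^{-1}\sum_{t=1}^Tg(X_t,\phi),\qquad Q_T(\phi)=|m_T(\phi)|_{W_T}^2 .
\]
Here $|a|_W^2=a'Wa$, weight matrices are symmetric and positive definite, and $|\cdot|$ is the Euclidean norm. Since uniqueness is one of the questions at issue, we work with the set
\[
\widehat\Phi_T=\argmin_{\phi\in\Phi}Q_T(\phi)
\]
and call any measurable selection $\hphi$ from it a GMM estimator. Where measurability is in doubt, convergence is understood in terms of outer probability.

\begin{assumption}
(i) $W_T\pto W$, which is positive definite; (ii) $\Phi$ is compact and the true value $\phi_0$ is in its interior; (iii) $Q(\phi)=|m(\phi)|_W^2$ is continuous and $\sup_\Phi|Q_T-Q|\pto0$; (iv) $m(\phi)=0$ if and only if $\phi=\phi_0$.
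\end{assumption}

The next result is standard, see Newey and McFadden (1994).

\begin{proposition}
Under Assumption 1, $\sup\{|\phi-\phi_0|:\phi\in\widehat\Phi_T\}\pto0$.
\end{proposition}

Let $M=\partial m(\phi_0)/\partial\phi'$. If $M$ has rank $p$, then under the usual regularity conditions $\hphi-\phi_0$ is asymptotically equivalent to the minimizer of $|M\theta+m_T(\phi_0)|_W$, and is therefore asymptotically normal. We look for the counterpart of this linear least squares problem when $M$ is rank deficient.

\section{Local identification of finite order}

Let $M$ have rank $p-r$, where $1\le r\le p$. After a linear change of parameters we can write $\phi=(\phi_1',\phi_2')'$ with $\phi_2\in\R^r$ and
\begin{equation}
M=(D\quad0),\qquad \operatorname{rank}D=p-r. \label{M}
\end{equation}
We partition $\theta=\phi-\phi_0$ in the same way. When $r=p$, all terms that refer to $\phi_1$ are omitted.

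\begin{definition}
Let $s\ge2$ be an integer. The condition $m(\phi)=0$ locally identifies $\phi_0$ up to order $s$ if $m(\phi_0)=0$ and, in a neighbourhood of $\phi_0$, $m$ is $s+1$ times continuously differentiable and $|m(\phi)|\ge c|\phi-\phi_0|^s$ for some $c>0$.
\end{definition}

If $m$ is analytic and $\phi_0$ is an isolated zero, then this inequality holds for some $s$ (\L ojasiewicz, 1959).

For $s=2$ the inequality is equivalent to the condition of Dovonon and Renault (2009). To see this, let $G(v)$ be the vector with elements $v'(\partial^2m_k(\phi_0)/\partial\phi_2\partial\phi_2')v$, so that
\[
m(\phi_0+\theta)=D\theta_1+\tfrac12G(\theta_2)+o(|\theta_1|+|\theta_2|^2).
\]
Their condition says that $Du+\frac12G(v)\ne0$ for $(u,v)\ne0$. If it holds, then scaling and compactness give $|Du+\frac12G(v)|\ge c(|u|+|v|^2)$. If it fails at $(u,v)$, then $v\neq0$ and $m(\phi_0+(t^2u,tv))=o(t^2)$.\medskip

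\noindent\textbf{Examples.} The following moment functions have $\phi_0=0$. We return to them in Section 4.3.
\begin{enumerate}
\item $m(\phi)=(|\phi|^2,0,\dots,0)'$ with $q\ge p\ge2$. Here $r=p$ and $s=2$.
\item $m(\phi)=(\phi_1-\phi_2^2,\ \phi_2^3)'$. Here $r=1$ and $s=3$.
\item $m(\phi)=(\lambda^5,\ \mu^6-\lambda^4,\ 0)'$ with $\phi=(\lambda,\mu)'$. Here $r=2$. As $|\lambda|\le|m|^{1/5}$ and $\mu^6\le|m|+|m|^{4/5}$, we can take $s=8$.
\end{enumerate}

\section{The limiting distribution of the GMM estimator}

\subsection{Main results}

\begin{assumption}
Definition 1 holds for some $s\ge2$, and $M$ has the form (\ref{M}).
\end{assumption}

A partial derivative that is of order $j_1$ in $\phi_1$ and of order $j_2$ in $\phi_2$ is said to have \emph{weight} $2j_1+j_2$. Define
\[
Z_T=(Z_{0T},Z_{1T})=\sqrt T\Big(m_T(\phi_0),\ \frac{\partial m_T}{\partial\phi_2'}(\phi_0)\Big)\in\R^q\times\R^{q\times r}.
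\]

\begin{assumption}
(i) In a neighbourhood of $\phi_0$, $m_T$ is $s+1$ times continuously differentiable and these derivatives converge uniformly in probability to those of $m$.

(ii) For $2\le w\le s$, the derivatives of $m_T-m$ of weight $w$ at $\phi_0$ are $o_p(T^{-(s+1-w)/(2s)})$.

(iii) $Z_T\dto\cZ=(\cZ_0,\cZ_1)$, which is normal with mean zero, and $\mathrm{Var}(\cZ_0)$ is nonsingular.
\end{assumption}

Part (ii) holds whenever the derivatives concerned are $O_p(T^{-1/2})$.

The covariance matrix of $\cZ$ may be singular. Let the linear space $\cL$ be the support of $\cZ$. Open sets and null sets of values of $z=(z_0,z_1)$ are taken relative to $\cL$. Let $\bar Z_T$ be the image of $Z_T$ under a fixed linear projection onto $\cL$ that leaves $z_0$ unchanged; one is given in the appendix. Then $\bar Z_T-Z_T\pto0$, and $\bar Z_T=Z_T$ if the covariance matrix is nonsingular.

The tangent cone of the model is the closed cone
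\[
\cC=\{\textstyle\lim_n m(\phi_n)/t_n:\ \phi_n\to\phi_0,\ t_n\downarrow0\}\subset\R^q .
\]
Let $e(z_0)$ be the element of $z_0+\cC$ with the smallest norm $|\cdot|_W$. It is unique for almost every $z_0$, because the distance to a closed set is differentiable almost everywhere. Put $\cE=e(\cZ_0)$. The first lemma is of a familiar type, cf.\ Chernoff (1954) and Drton (2009).

\begin{lemma}
Under Assumptions 1--3, we have:

(a) $\hphi_1-\phi_{0,1}=O_p(T^{-1/s})$ and $\hphi_2-\phi_{0,2}=O_p(T^{-1/(2s)})$, uniformly over $\hphi\in\widehat\Phi_T$;

(b) $\sqrt T\,m_T(\hphi)\dto\cE$ and $\sqrt T\,m(\hphi)\dto\cE-\cZ_0$, jointly with $Z_T\dto\cZ$.
\end{lemma}

Thus $\cE$ is the limiting residual. Lemma 1 does not give the distribution of $\hphi$, since $m$ need not be one-to-one in any neighbourhood of $\phi_0$. The next assumption ensures that the sampling error of the Jacobian breaks the resulting ties whenever $\cE\neq0$. For fixed $e\in\R^q$, let $\Omega(e)=\mathrm{Var}(\cZ_1'We\mid\cZ_0)$, which is a nonrandom $r\times r$ matrix.

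\begin{assumption}
$\Pr(\cE\ne0,\ \det\Omega(\cE)=0)=0$.
\end{assumption}

This holds in particular when $\cZ$ has a nonsingular covariance matrix.

Let $P(\theta)$ be the Taylor polynomial of degree $s+1$ of $m(\phi_0+\theta)$. Fix $\varrho\in(0,1]$ so small that $|P(\theta)|\ge c|\theta|^s$ for $|\theta|\le\varrho$ and some $c>0$. The problem that replaces linear least squares is
\begin{equation}
\Theta(y)=\argmin_{|\theta|\le\varrho}\,|P(\theta)+y_0+y_1\theta_2|_W,\qquad y=(y_0,y_1)\in\cL. \label{aux}
\end{equation}
When $\Theta(y)$ is finite, $\theta^{(1)}(y),\theta^{(2)}(y),\dots$ are its elements in lexicographic order. A set is called semialgebraic if it is a finite union of sets defined by finitely many polynomial equations and inequalities.

\begin{theorem}
Under Assumptions 1--4 there are an open semialgebraic set $U\subset\cL$ with $\Pr(\cZ\in U)=1$ and a function $k:U\to\{1,2,\dots\}$, constant on each of the finitely many connected components of $U$, for which the following statements hold.

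(a) With probability tending to one, $\widehat\Phi_T$ has exactly $k(\bar Z_T)$ elements, and they all solve $m_T(\phi)=0$ if $e(Z_{0T})=0$. For $z\in U$, $e(z_0)\ne0$ implies $k(z)=1$. If $q>p$, then $e(z_0)\neq0$ for all $z\in U$.

(b) There are $\widetilde Z_{T,i}\in\cL$ with $\widetilde Z_{T,i}-Z_T\pto0$ such that, with probability tending to one, the elements of $\widehat\Phi_T$ are
\[
\hphi^{(i)}=\phi_0+\theta^{(i)}(T^{-1/2}\widetilde Z_{T,i}),\qquad i=1,\dots,k(\bar Z_T).
\]

(c) Let $\psi$ be a non-constant real analytic function on a ball around $\phi_0$. On each component of $U$ and for each $i\le k$ there are a rational number $\alpha_i>0$ and an analytic function $\xi_i\not\equiv0$ such that
\begin{equation}
\xi_i(z)=\lim_{T\to\infty}T^{\alpha_i}\big[\psi(\phi_0+\theta^{(i)}(T^{-1/2}z))-\psi(\phi_0)\big]. \label{xi}
\end{equation}
Writing $\alpha_i(z)$ for the exponent on the component that contains $z$, we have
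\begin{equation}
T^{\alpha_i(\bar Z_T)}\big[\psi(\hphi^{(i)})-\psi(\phi_0)\big]=\xi_i(\bar Z_T)+o_p(1),\qquad i=1,\dots,k(\bar Z_T). \label{main}
\end{equation}
On the event $k(\cZ)\ge i$, the distribution of $\xi_i(\cZ)$ is absolutely continuous.

(d) If $q>p$, or more generally if $k\equiv1$, then with $\alpha_*=\min_U\alpha_1$ every GMM estimator satisfies
\[
T^{\alpha_*}\big[\psi(\hphi)-\psi(\phi_0)\big]\dto\xi_1(\cZ)\,\mathbf 1(\alpha_1(\cZ)=\alpha_*).
\]
This limit is nondegenerate. The convergence holds jointly for any finite number of functions $\psi$, for instance the $p$ coordinates, each with its own exponent.
\end{theorem}

We now compute the limit for a large class of models. Let $H=-(D'WD)^{-1}D'W$. By the implicit function theorem, the equation $D'Wm(\phi_{0,1}+\gamma,\phi_{0,2}+\theta_2)=0$ has a local $C^{s+1}$ solution $\gamma(\theta_2)=O(|\theta_2|^2)$. Define the concentrated moment function
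\[
\bar m(\theta_2)=m(\phi_{0,1}+\gamma(\theta_2),\ \phi_{0,2}+\theta_2).
\]

\begin{assumption}
All derivatives of $\bar m$ of order less than $s$ vanish at $0$.
\end{assumption}

This assumption always holds when $s=2$. It also always holds when $r=1$ and $s$ is the smallest order for which Definition 1 is met, see the proof of Theorem 2. Under Assumption 5,
\[
\bar m(v)=B(v)+B_+(v)+o(|v|^{s+1}),
\]
where $B$ and $B_+$ are homogeneous polynomial maps of degrees $s$ and $s+1$. Let $G_{12}(v)=\sum_{l=1}^rv_l\,\partial^2m(\phi_0)/\partial\phi_{2,l}\partial\phi_1'$, and define
\begin{align*}
\cV(z_0)&=\argmin_{v\in\R^r}|z_0+DHz_0+B(v)|_W,\\
R(v,z)&=e(z_0)'W\big[z_1v+G_{12}(v)Hz_0+B_+(v)\big],\\
\cV^*(z)&=\argmin_{v\in\cV(z_0)}R(v,z).
\end{align*}
If $e(z_0)=0$, then $R=0$ and $\cV^*(z)$ is the set of all roots of $z_0+DHz_0+B(v)$.

\begin{theorem}
Let Assumptions 1--3 and 5 hold. Suppose that $\cV^*(\cZ)$ is almost surely a singleton on the event $\cE\ne0$, which is the case under Assumption 4. Then
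\[
\Big\{\Big(\sqrt T\big[\theta_1-\gamma(\theta_2)\big],\ T^{1/(2s)}\theta_2\Big):\ \phi_0+\theta\in\widehat\Phi_T\Big\}\dto\{H\cZ_0\}\times\cV^*(\cZ)
\]
in the Hausdorff metric, jointly with $Z_T\dto\cZ$. The limit is almost surely a finite set, and it is almost surely a singleton if $q>p$.
\end{theorem}

For $s=2$, let $L(v)=\partial_t^3m(\phi_{0,1},\phi_{0,2}+tv)|_{t=0}$. Matching Taylor coefficients in $D'W\bar m=0$ gives $\gamma(v)=\frac12HG(v)+O(|v|^3)$ and
\begin{equation}
B(v)=\tfrac12(I+DH)G(v),\qquad B_+(v)=(I+DH)\big[\tfrac16L(v)+\tfrac12G_{12}(v)HG(v)\big]. \label{s2}
\end{equation}
Hence, whatever the rank deficiency, if $\cV^*(\cZ)=\{v^*\}$ almost surely, then
\[
\big(\sqrt T(\hphi_1-\phi_{0,1}),\ T^{1/4}(\hphi_2-\phi_{0,2})\big)\dto\big(H\cZ_0+\tfrac12HG(v^*),\ v^*\big).
\]

For $r=1$ and any $s$, write $B(v)=bv^s$, $B_+(v)=b_+v^{s+1}$ and $\sigma=b'Wb$. Let
\[
Y=-b'W\cZ_0/\sigma,\qquad Y_T=-b'WZ_{0T}/\sigma,\qquad V=\max(Y,0).
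\]
When $s$ is even we have $\cE=\cZ_0+DH\cZ_0+bV$, and we put
\[
\cR=\cE'W\big[\cZ_1+G_{12}(1)H\cZ_0+b_+V\big].
\]
Odd roots of negative numbers are taken to be real.

\begin{corollary}
Under Assumptions 1--3 and 5 with $r=1$, we have:

(a) if $s$ is odd, then $T^{1/(2s)}(\hphi_2-\phi_{0,2})\dto Y^{1/s}$;

(b) if $s$ is even, $q>p$ and $\Pr(Y>0,\cR=0)=0$, then
\[
T^{1/(2s)}(\hphi_2-\phi_{0,2})\dto-\sgn(\cR)V^{1/s};
\]

(c) if $s$ is even and $q=p$, then on $\{Y_T>0\}$, apart from an event whose probability tends to zero, $\widehat\Phi_T$ consists of exactly two points $\hphi^{\pm}$, and
\[
m_T(\hphi^\pm)=0,\qquad T^{1/(2s)}(\hphi_2^\pm-\phi_{0,2})=\pm Y_T^{1/s}+o_p(1);
\]

(d) if $s$ is even, then for any $q\ge p$
\[
\mathbf 1(Y_T<0)\,T^{1/(2s-2)}(\hphi_2-\phi_{0,2})\dto\mathbf 1(Y<0)\Big(\frac{\cR}{s\sigma Y}\Big)^{1/(s-1)}.
\]
\end{corollary}

\subsection{Discussion}

The setting of DH and Kruiniger (2026) is $r=1$ and $s=2$. In that case our $V$ is their $V$. On $\{Y>0\}$ we have $W^{1/2}\cE=M_{dg}W^{1/2}\cZ_0$, where $M_{dg}$ projects on the orthogonal complement of the columns of $W^{1/2}(D\ \ G)$. In their notation, (\ref{s2}) then gives
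\[
\cR=\cZ_0'W^{1/2}M_{dg}W^{1/2}\big[\cZ_1+G_{1p}H\cZ_0+\tfrac12V(\tfrac13L+G_{1p}HG)\big]=\cR_1 .
\]
So Corollary 1(b) reduces to the result of DH, which is Kruiniger's Theorem 1(a). We need $W_T-W=o_p(1)$ where they need $o_p(T^{-1/4})$, and Assumption 3(ii) asks for $o_p(T^{-1/4})$ where they ask for $O_p(T^{-1/2})$. Assumption 4 is weaker than the full rank of the covariance matrix of $\cZ$ that is used in the proof of Kruiniger's Lemma 2(a2).

Kruiniger's Theorem 1(b) assigns a sign to the estimation error when $q=p$ by expanding $Q_T$ to order $T^{-7/4}$. Corollary 1(c) shows that $Q_T$ is exactly zero at both candidates, so no expansion can separate them. Always choosing the minimizer with the larger value of $\phi_2$ gives a GMM estimator with limit $\sqrt V$. Always choosing the other gives one with limit $-\sqrt V$, and alternating with the parity of $T$ gives one without a limit. A formula for the sign can therefore only describe an additional rule for choosing a root. Kruiniger noticed this obstacle for a quadratic moment condition in his Section 4.3. It is in fact present in every exactly identified model with $r=1$ and even order.

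Corollary 1(d) describes the estimator on the event of probability one half on which the limit in part (b) is zero. For $s=2$, the division into these two regimes goes back to Sargan (1983). The exponents $1/(2s)$ and $1/(2s-2)$ show why $\alpha_i$ must depend on $z$ in Theorem 1. With the normalization in (\ref{main}) no atom is left in any model.

In general $\cV(\cZ_0)$ can be a continuum, and $R$ then selects a point from it rather than a sign. Whether a selection takes place depends on whether $\cE\neq0$, and not on whether $q>p$. Under Assumption 5, the sampling error of the Jacobian settles the matter at the next order. Theorem 1(b) shows that, without Assumption 5, it is still the only additional source of randomness in the limit. The sampling errors of the higher derivatives and of $W_T$ never enter, however large $s$ is.

Assumption 4 cannot be dropped from Theorem 1. Let $g(X,\phi)=X+(\phi^2,0)'$ with i.i.d.\ $X_t\sim N(0,I_2)$, $\Phi=[-1,1]$ and $W_T=I_2$. Then $q>p$ and Assumptions 1--3 hold, but $\cZ_1=0$. The function $Q_T$ is even and has two minimizers with probability one half.

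\subsection{Examples}

For each example in Section 3, let $g(X,\phi)=m(\phi)+X^{(0)}+X^{(1)}\phi$, where the vector $X^{(0)}$ and the matrix $X^{(1)}$ have independent standard normal entries. Let the sample be i.i.d., let $\Phi$ be the unit ball and let $W_T=I$. Assumptions 1--4 then hold.

In Example 1, $\cV(\cZ_0)$ is the sphere with radius $\max(-\cZ_{0,1},0)^{1/2}$, the residual is $\cE=(\max(\cZ_{0,1},0),\cZ_{0,2},\dots,\cZ_{0,q})'$, and $R(v,\cZ)=\cE'\cZ_1v$. Theorem 2 gives
\[
T^{1/4}\hphi\dto-\max(-\cZ_{0,1},0)^{1/2}\,\frac{\cZ_1'\cE}{|\cZ_1'\cE|}.
\]
This includes $q=p$, so an exactly identified model can have a single limiting distribution when $r>1$.

In Example 2, $\gamma(v)=v^2$ and $Y=-\cZ_{0,2}$. Therefore $(T^{1/3}\hphi_1,T^{1/6}\hphi_2)\dto(|Y|^{2/3},Y^{1/3})$. The estimator of $\phi_1$ converges more slowly than $T^{-1/2}$ although $D$ has full column rank.

In Example 3, Assumption 5 fails. The cone is $\R^2\times\{0\}$, so $\cE=(0,0,\cZ_{0,3})'$. By Lemma 1(b), $\sqrt T\,\widehat\lambda^5\dto-\cZ_{0,1}$ and $\widehat\mu^6=\widehat\lambda^4+O_p(T^{-1/2})$. The inequality $Q_T(\widehat\lambda,\widehat\mu)\le Q_T(\widehat\lambda,-\widehat\mu)$ gives $\widehat\mu\,(Z_{0T,3}Z_{1T,32}+o_p(1))\le0$. Hence
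\[
\big(T^{1/10}\widehat\lambda,\ T^{1/15}\widehat\mu\big)\dto\big(-\cZ_{0,1}^{1/5},\ -\sgn(\cZ_{0,3}\cZ_{1,32})\,|\cZ_{0,1}|^{2/15}\big).
\]
The slower rate is not of the form $T^{-1/(2s)}$ for any integer $s$.

\section{Concluding remarks}

We have derived the limiting distribution of GMM estimators for any rank deficiency and any finite order of local identification. This answers the questions in Section 5 of Kruiniger (2026). The scaling $T^{-1/(2s)}$ that he expected for $\hphi_2$ is correct under Assumption 5, and so for all second-order identified models. His distinction between even and odd orders is confirmed by Corollary 1. For $s>2$, however, $\hphi_1$ may reach the rate $T^{-1/2}$ only after $\gamma(\hphi_2-\phi_{0,2})$ has been subtracted, and without Assumption 5 other rational rates occur.

Two limitations remain. Without Assumption 5, the exponents and the limits are characterized by the deterministic problem (\ref{aux})--(\ref{xi}) and are not given in closed form. Moreover, all results are for a fixed distribution of the data, so they do not by themselves yield confidence sets that are uniformly valid near a point of rank deficiency.

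\section{Appendix. Proofs}

\textbf{Notation and preliminaries.} Replacing $g$ by $W^{1/2}g$ and $W_T$ by $W^{-1/2}W_TW^{-1/2}$, we may assume that $W=I$. The positive constants $c$ and $C$ can change from line to line.

A function is semialgebraic if its graph is. We use the following standard facts, which follow from the Tarski--Seidenberg theorem and cylindrical decomposition (Bochnak, Coste and Roy, 1998, Chapter 2).
\begin{itemize}
\item[(F1)] A set defined from polynomial inequalities by finitely many logical operations and quantifiers over real variables is semialgebraic.
\item[(F2)] A semialgebraic set has finitely many connected components. If its interior is empty, it lies in the zero set of a nonzero polynomial. The finite members of a semialgebraic family of sets have bounded cardinality.
\item[(F3)] A semialgebraic function on $(0,1)$ has a limit, possibly infinite, at $0$. A semialgebraic function on $\R^n$ is continuous almost everywhere.
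\item[(F4)] If $f$ is semialgebraic on $(0,1)\times\cL$, then each point of some open dense semialgebraic subset of $\cL$ has a neighbourhood $\cN$ such that $f$ is continuous on $(0,\delta^\circ)\times\cN$ for some $\delta^\circ>0$.
\end{itemize}

As $\mathrm{Var}(\cZ_0)$ is nonsingular, there is a linear map $S:\R^q\to\cL$ with $(Sa)_0=a$. If $\pi$ is the orthogonal projection on $\{z\in\cL:z_0=0\}$, then $z\mapsto Sz_0+\pi(z-Sz_0)$ is a projection of the kind used to define $\bar Z_T$.

Let $n(\theta)=|\theta_1|^{1/2}+|\theta_2|$. For $|\theta|\le\varrho$ we have $|\theta|\le C|P(\theta)|^{1/s}$. Since $P(\theta)=D\theta_1+O(|\theta|^2)$, we also have $|\theta_1|\le C(|P(\theta)|+|\theta|^2)\le C|P(\theta)|^{2/s}$. Thus
\begin{equation}
n(\theta)^s\le C|P(\theta)|. \label{gauge}
\end{equation}
Because $m(\phi_0+\theta)-P(\theta)=o(|P(\theta)|)$, the same bound holds for $m$ near $\phi_0$, and $\cC$ is unchanged when it is defined with $P$ in place of $m$. In particular, $\cC$ is semialgebraic.

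For $\delta\in(0,1)$, $x=(u,v)\in\R^{p-r}\times\R^r$ and $z\in\cL$, put
\[
\Lambda_\delta x=(\delta^2u,\delta v),\quad P_\delta(x)=\delta^{-s}P(\Lambda_\delta x),\quad z[x]=z_0+\delta z_1v,\quad h(x,z)=P_\delta(x)+z[x].
\]
The last two quantities also depend on $\delta$. In statements about the sample, $\delta=T^{-1/(2s)}$.

The set $\cX(\delta,z)=\Lambda_\delta^{-1}\Theta(\delta^sz)$ consists of the minimizers of $|h(\cdot,z)|$ on $\{|\Lambda_\delta x|\le\varrho\}$. Let $F(\delta,z)\le|z_0|$ be the minimum. Let $x^{(i)}(\delta,z)=\Lambda_\delta^{-1}\theta^{(i)}(\delta^sz)$ where this is defined, and $x^{(i)}=0$ elsewhere. Every $x\in\cX(\delta,z)$ has $|P_\delta(x)|\le2|z_0|+|z_1|$, so by (\ref{gauge})
\begin{equation}
n(x)^s\le C|z|\qquad\text{for all }x\in\cX(\delta,z),\ \delta\in(0,1). \label{bounded}
\end{equation}
Whenever $z$ ranges over a bounded set, $\ball$ denotes an arbitrary fixed closed ball centred at $0$ whose interior contains all the sets $\cX(\delta,z)$. Constants, and the meaning of ``small $\delta$'', may depend on $\ball$. For small $\delta$ we have $|\Lambda_\delta x|<\varrho$ on $\ball$.

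The map $\delta^{s-2}P_\delta(x)$ is a polynomial in $(\delta,x)$, and its derivative in $u$ is $D+O(\delta)$ on $\ball$. For $x,\bar x\in\ball$, write $\Delta=(\Delta_u,\Delta_v)=x-\bar x$ and $d=P_\delta(x)-P_\delta(\bar x)$. For small $\delta$, Taylor expansions of first and second order give
\begin{equation}
|\Delta_u|\le C(|d|+|\Delta_v|),\qquad\Delta_u=L_1d+L_2\Delta_v+O(|\Delta|^2). \label{elim}
\end{equation}
Here $L_1=\delta^{s-2}J_u^+$ and $L_2=-J_u^+J_v$, where $(J_u\ \ J_v)$ is the Jacobian of $\delta^{s-2}P_\delta$ at $\bar x$ and $J_u^+=(J_u'J_u)^{-1}J_u'$. The matrices $L_1$ and $L_2$ are bounded and do not depend on $x$.

Finally, let $\delta\to0$ and $z\to z^\circ$, where $e=e(z_0^\circ)$ is unique. Then
\begin{equation}
F(\delta,z)\to|e|,\quad\text{and}\quad h(x,z)\to e\ \text{ if }x\in\ball\text{ and }\limsup|h(x,z)|\le|e|. \label{cone}
\end{equation}
Indeed, for $\eta\in\cC$ the semialgebraic function $t\mapsto\min_{|\theta|\le\varrho}|P(\theta)/t-\eta|$ has lower limit $0$ as $t\downarrow0$, and hence limit $0$ by (F3). Taking $\eta=e-z_0^\circ$ gives $\limsup F\le|e|$. On the other hand, all limit points of $h(x,z)$ with $x\in\ball$ lie in $z_0^\circ+\cC$. Both statements in (\ref{cone}) now follow from the definition of $e$.\bigskip

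\noindent\textbf{Proof of Lemma 1.}

(a) Expand $m_T-m$ around $\phi_0$. A monomial that belongs to a derivative of weight $w$ is bounded by $n(\theta)^w$. So Assumption 3 gives, uniformly for $\theta$ near $0$,
\[
|(m_T-m)(\phi_0+\theta)|\le O_p(\delta^s)+o_p(1)\,(\delta+n(\theta))^{s+1}.
\]
Also $Q_T(\hphi)\le Q_T(\phi_0)$, so $|m_T(\hphi)|=O_p(\delta^s)$. Put $\widehat n=n(\hphi-\phi_0)$. Proposition 1 and (\ref{gauge}) give $\widehat n^s\le O_p(\delta^s)+o_p(1)\widehat n^s$. Hence $\widehat n=O_p(\delta)$, uniformly over $\widehat\Phi_T$.

(b) Define $\rho_T$ by
\begin{equation}
\sqrt T\,m_T(\phi_0+\Lambda_\delta x)=h(x,\bar Z_T)+\delta\rho_T(x). \label{exp}
\end{equation}
Then $\rho_T(0)=0$ and $\partial_v\rho_T(0)=Z_{1T}-\bar Z_{1T}=o_p(1)$. A derivative $\partial^j$ of order at most $s$ and of weight $w\ge2$ satisfies
\[
\partial^j\rho_T(0)=\delta^{w-s-1}\partial^j(m_T-m)(\phi_0)=o_p(1),
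\]
by Assumption 3(ii) if $w\le s$ and by Assumption 3(i) otherwise. A derivative of order $s+1$ has $w\ge s+1$, and
\[
\partial^j\rho_T(x)=\delta^{w-s-1}\big[\partial^jm_T(\phi_0+\Lambda_\delta x)-\partial^jm(\phi_0)\big]=o_p(1)
\]
uniformly on $\ball$. Taylor's theorem therefore gives the first part of
\begin{equation}
\|\rho_T\|_{C^2(\ball)}\pto0,\qquad\|\delta^{-s}m(\phi_0+\Lambda_\delta\,\cdot)-P_\delta\|_{C^2(\ball)}=o(\delta). \label{rho}
\end{equation}
The second part is the same calculation with $m$ in place of $m_T$.

By (a), $\widehat x=\Lambda_\delta^{-1}(\hphi-\phi_0)=O_p(1)$. Comparing $\widehat x$ with a point of $\cX(\delta,\bar Z_T)$ in (\ref{exp}) gives $|h(\widehat x,\bar Z_T)|\le F(\delta,\bar Z_T)+o_p(1)$. By (\ref{cone}) and the extended continuous mapping theorem, $(Z_T,h(\widehat x,\bar Z_T))\dto(\cZ,\cE)$. Both claims now follow from (\ref{exp}) and (\ref{rho}).\eop

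\noindent\textbf{Proof of Theorem 1.}

We use Lemmas 3 and 5, which are stated and proved below. Lemma 3 describes the solutions of the polynomial problem, and Lemma 5 passes from that problem to its perturbation (\ref{exp}). Take $U$, $k$ and $N$ from Lemma 3, which also gives the last two statements of (a).

(a), (b) Fix $\epsilon>0$. Choose a compact set $\mathcal K\subset U$ whose interior contains $\cZ$ with probability greater than $1-\epsilon$. Choose $\ball$ for a bounded neighbourhood of $\mathcal K$, and so large that it contains $\Lambda_\delta^{-1}(\widehat\Phi_T-\phi_0)$ with probability greater than $1-\epsilon$ for large $T$. On that event, $\Lambda_\delta^{-1}(\widehat\Phi_T-\phi_0)$ is the set of minimizers on $\ball$ of the function $J$ in Lemma 5, with $(z,A,\rho)=(\bar Z_T,W_T,\rho_T)$.

There is an $\epsilon'>0$ such that the conclusion of Lemma 5 holds, with $z^\circ=z$ and $|\widetilde z_i-z|<\epsilon$, whenever $z\in\mathcal K$ and $\delta+|A-I|+\|\rho\|_{C^2(\ball)}<\epsilon'$. Otherwise a sequence of exceptions would have a subsequence along which $z$ converges. This would contradict Lemma 5, as $k(z)$ and the property $e(z_0)=0$ are locally constant on $U$. Since $\epsilon$ is arbitrary, (a) and (b) follow from (\ref{rho}).

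(c) Fix a component of $U$ and $i\le k$, and let $\delta=\tau^N$. By Lemma 3(a),
\[
\psi(\phi_0+\Lambda_\delta x^{(i)}(\delta,z))-\psi(\phi_0)=\sum_{l\ge1}c_l(z)\tau^l
\]
is analytic in $(\tau,z)$ near $(0,z^\circ)$ for every $z^\circ$ in the component. The coefficients $c_l$ are uniquely determined, so they are analytic on the whole component. They do not all vanish identically, because by Lemma 3(d) $\psi$ would then be constant on an open set.

Let $l$ be the first index with $c_l\not\equiv0$. Put $\xi_i=c_l$ and $\alpha_i=l/(2sN)$. Then (\ref{xi}) holds locally uniformly in $z$, also for non-integer $T$. Together with (b) and the continuity of $\xi_i$, this gives (\ref{main}).

The zeros of $\xi_i$ form a null set. Suppose that $z$ and $tz$, with $t>0$, are points of $U$ at which $\xi_i$ is defined and nonzero. Replacing $T$ by $T/t^2$ in (\ref{xi}) shows that $\alpha_i(tz)=\alpha_i(z)$ and $\xi_i(tz)=t^{2\alpha_i(z)}\xi_i(z)$. So at the points of a ray where it is defined and nonzero, $\xi_i$ is a fixed nonzero multiple of a positive power of the radius. Integration in polar coordinates shows that the inverse image under $\xi_i$ of a null set is null.

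(d) The functions $\alpha_1$ and $\xi_1$ are continuous on $U$, and $U$ does not depend on $\psi$. So the convergence, including the joint convergence, follows from (\ref{main}) and the continuous mapping theorem. The limit is nondegenerate by (c), as each component of $U$ has positive probability.\eop

The next lemma is a semialgebraic version of the theorem of Paw\l ucki (1984). We include the short classical argument.

\begin{lemma}
Let $f$ be a semialgebraic function on $(0,1)\times\cL$ such that $f(\cdot,z)$ is bounded for each $z$. There are an integer $N\geq1$ and an open dense semialgebraic set $U\subset\cL$ such that, for each $z^\circ\in U$, the function $f(\tau^N,z)$, $\tau>0$, extends analytically to a neighbourhood of $(0,z^\circ)$.
\end{lemma}

\noindent\textbf{Proof of Lemma 2.} By (F2) there is a nonzero square-free polynomial $\mathcal P(\delta,z,t)$ that vanishes on the graph of $f$. Its degree $\nu$ in $t$ is positive. The product of its leading coefficient and its discriminant in $t$ is a nonzero polynomial, which we write as $\delta^j\kappa(\delta,z)$ with $\kappa(0,\cdot)\not\equiv0$. Let $U$ be the set in (F4) with the zeros of $\kappa(0,\cdot)$ removed.

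Let $z^\circ\in U$. For complex $\delta$ in a small punctured disc around $0$ and complex $z$ in a small polydisc around $z^\circ$, $\mathcal P$ has $\nu$ simple roots. These are locally holomorphic, are $O(|\delta|^{-j})$, and are permuted when $\delta$ circles the origin. After the substitution $\delta=\tau^N$ with $N=\nu!$ they are single-valued. By continuity and connectedness, $f(\tau^N,z)$ equals one of them for small $\tau>0$ and real $z$ near $z^\circ$. The Laurent series in $\tau$ of this root has finitely many negative powers, and its coefficients are holomorphic in $z$. As $f(\cdot,z)$ is bounded, the coefficients of the negative powers vanish for real $z$, and hence identically.\eop

\begin{lemma}
Under Assumptions 2--4 there are an integer $N$, an open semialgebraic set $U\subset\cL$ of full measure on which $e(z_0)$ is unique, and a locally constant function $k:U\to\{1,2,\dots\}$ with the following properties. Let $z^\circ\in U$ and $e=e(z_0^\circ)$. For small $\delta$ and for $z$ in a ball $\cN$ around $z^\circ$:

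(a) $\cX(\delta,z)$ has $k(z^\circ)$ elements, and $F$, $x^{(i)}$ and $h(x^{(i)},z)$, $i\le k(z^\circ)$, extend to analytic functions of $(\delta^{1/N},z)$ near $(0,z^\circ)$;

(b) if $e=0$, then $F\equiv0$ and $q=p$;

(c) if $e\neq0$, then $k(z^\circ)=1$, and for $\bar x\in\ball$ and $a$ near $e$ the linear map
\begin{equation}
\cL\to\R^q\times\R^r,\qquad\zeta\mapsto(\zeta[\bar x],\ \zeta_1'a) \label{onto}
\end{equation}
has a right inverse with norm at most $C$;

(d) $\partial_zx^{(i)}(\delta,z)$ has rank $p$ for $i\le k(z^\circ)$.
\end{lemma}

\noindent\textbf{Proof of Lemma 3.} The matrix $\Omega(e)$ is nonsingular if and only if $(\cZ_0,\cZ_1'e)$ has a nonsingular covariance matrix, that is, if and only if $\zeta\mapsto(\zeta_0,\zeta_1'e)$ maps $\cL$ onto $\R^{q+r}$. Consider the set of $z$ for which $e(z_0)$ is unique and either is zero or has this property. It is semialgebraic and, by Assumption 4, has full measure. By (F2) its interior also has full measure.

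Apply Lemma 2 to $F$, to $1/\#\cX$ (with $1/\infty=0$) and to the coordinates of the maps $x^{(i)}$. These functions are semialgebraic by (F1) and bounded in $\delta$ by (\ref{bounded}), and by (F2) only finitely many of them are not identically zero. Let $U$ be the intersection of the resulting open sets with the interior just described, and let $N$ be a common multiple of the resulting integers. Near $(0,z^\circ)$ the function $1/\#\cX$ is continuous and takes finitely many values. So $\#\cX$ equals a constant $k(z^\circ)$ there. We show in (b) and (c) that it is finite.

(a) Only $h(x^{(i)},z)$ remains to be considered. It is $\tau^{-sN}$ times an analytic function of $(\tau,z)$ and it is bounded for $\tau>0$. Hence it is analytic.

For the other parts, let $x\in\cX(\delta,z)$. The function $\zeta\mapsto|h(x,z+\zeta)|^2-F^2(\delta,z+\zeta)$ is nonnegative and vanishes at $0$. So the derivative of $F^2$ in the direction $\zeta\in\cL$ is
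\begin{equation}
\partial_\zeta F^2(\delta,z)=2h(x,z)'\zeta[x]. \label{env}
\end{equation}

(b) Where $F>0$, take $\zeta=Sh(x,z)/F$ in (\ref{env}). This gives $\partial_\zeta F=1+O(\delta)$, so $|\partial_zF|\ge c$. If $F\not\equiv0$, then such points are dense by analyticity, and therefore $|\partial_zF(0,z^\circ)|\ge c$. But $F(0,\cdot)\ge0$, and $F(0,z^\circ)=0$ by (\ref{cone}), so this gradient is zero. Hence $F\equiv0$.

Now fix a small $\delta$. As $\zeta\mapsto\zeta[x]$ maps $\cL$ onto $\R^q$, the set $\{(x,z)\in\operatorname{int}\ball\times\cN:h(x,z)=0\}$ is a smooth manifold of dimension $p-q+\dim\cL$. Its projection to $\cN$ is surjective and has the fibres $\cX(\delta,z)$. By Sard's theorem the projection has a regular value. This forces $q=p$, and the fibre over that value is discrete and compact. Thus $k(z^\circ)<\infty$.

(c) The map (\ref{onto}) is uniformly close to the surjective map $\zeta\mapsto(\zeta_0,\zeta_1'e)$, which gives the bounded right inverse. Let $x,\bar x\in\cX(\delta,z)$ have residuals $h=h(x,z)$ and $\bar h=h(\bar x,z)$. By (\ref{env}),
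\[
(h-\bar h)'\zeta[\bar x]+\delta(v-\bar v)'\zeta_1'h=0\qquad\text{for all }\zeta\in\cL.
\]
By (\ref{cone}), $h$ is near $e$. The surjectivity of (\ref{onto}) therefore gives $h=\bar h$ and $v=\bar v$. Then $P_\delta(x)=P_\delta(\bar x)$, and (\ref{elim}) gives $x=\bar x$.

(d) We have $\Psi(x^{(i)}(\delta,z),z)=0$, where $\Psi=h$ if $e=0$ and $\Psi=(\partial_xh)'h$ if $e\ne0$. Since $\partial_x\Psi\,\partial_zx^{(i)}=-\partial_z\Psi$, it suffices to show that $\partial_z\Psi$ has rank $p$. In the first case $\partial_\zeta\Psi=\zeta[x]$ and $q=p$, so this is clear. In the second case
\[
\partial_\zeta\Psi=\big((\partial_uh)'\zeta[x],\ \ (\partial_vh)'\zeta[x]+\delta\zeta_1'h\big).
\]
This map is onto $\R^p$ by (c), because $\partial_uh$ has full column rank.\eop

Define $\Gamma(x,\bar x)=|P_\delta(x)-P_\delta(\bar x)|^2+\delta|x-\bar x|^2$.

\begin{lemma}
Let $z^\circ\in U$ and $e(z_0^\circ)\ne0$. There is a $c>0$ such that, for all small $\delta$, all $z$ near $z^\circ$ and all $x\in\ball$,
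\[
|h(x,z)|^2-F^2(\delta,z)\ge c\,\Gamma(x,x^{(1)}(\delta,z)).
\]
\end{lemma}

\noindent\textbf{Proof of Lemma 4.} Write $x^*=x^{(1)}(\delta,z)$, $h^*=h(x^*,z)$, $\Delta=x-x^*$ and $w=h(x,z)-h^*$. Let $\beta=|h^*+w|^2-|h^*|^2$ be the quantity to be bounded.

Take a small $\zeta\in\cL$ and put $a=\zeta[x^*]$. By Lemma 3(a), the minimizer and its residual are Lipschitz in $z$, uniformly in $\delta$. For $0\le t\le1$, (\ref{env}) therefore gives
\[
\frac{d}{dt}F^2(\delta,z+t\zeta)=2\big(h^*+O(|\zeta|)\big)'\big(a+O(\delta|\zeta|^2)\big).
\]
Hence
\[
F^2(\delta,z+\zeta)\ge|h^*|^2+2a'h^*-C(|\zeta||a|+\delta|\zeta|^2).
\]
Since $x$ is feasible for the problem at $z+\zeta$, we also have $F^2(\delta,z+\zeta)\le|h^*+w+a+\delta\zeta_1\Delta_v|^2$. Combining the two bounds, and using $|a|\le C|\zeta|$ and $|\Delta_v|\le C$, we obtain
\begin{equation}
\beta\ge-2w'a-2\delta(h^*+w)'\zeta_1\Delta_v-C(|\zeta||a|+\delta|\zeta|^2). \label{gap}
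\end{equation}
We apply this with two choices of $\zeta$, both supplied by Lemma 3(c). Let $\kappa>0$ be a small constant.

If $|w|\ge4|h^*|$, then $\beta\ge|w|^2/2$ directly. Otherwise $w$ is bounded, and we choose $\zeta$ with $a=-\kappa w$, $\zeta_1'h^*=0$ and $|\zeta|\le C\kappa|w|$. Then (\ref{gap}) gives $\beta\ge\kappa(2-C\delta-C\kappa)|w|^2$. In both cases $\beta\ge c|w|^2$.

Next choose $\zeta$ with $a=0$, $\zeta_1'h^*=-\kappa\Delta_v$ and $|\zeta|\le C\kappa|\Delta_v|$. Then (\ref{gap}) gives
\[
\beta\ge\kappa\delta(2-C|w|-C\kappa)|\Delta_v|^2 .
\]
If $C|w|\le1/2$, this yields $\beta\ge c\delta|\Delta_v|^2$. If $C|w|>1/2$, the same bound follows from $\beta\ge c|w|^2$, because $\Delta_v$ is bounded.

Thus $\beta\ge c(|w|^2+\delta|\Delta_v|^2)$. As $P_\delta(x)-P_\delta(x^*)=w-\delta z_1\Delta_v$, the inequality in (\ref{elim}) completes the proof.\eop

\begin{lemma}
Consider sequences $\delta\to0$, $z\to z^\circ\in U$ in $\cL$, weight matrices $A\to I$, and functions $\rho$ with $\|\rho\|_{C^2(\ball)}\to0$. Eventually
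\[
J(x)=|h(x,z)+\delta\rho(x)|_A^2
\]
has exactly $k(z^\circ)$ minimizers on $\ball$. They are $x^{(i)}(\delta,\widetilde z_i)$, $i=1,\dots,k(z^\circ)$, for some $\widetilde z_i\in\cL$ with $\widetilde z_i\to z^\circ$. If $e(z_0^\circ)=0$, the minimum is eventually zero.
\end{lemma}

\noindent\textbf{Proof of Lemma 5.} Let $e=e(z_0^\circ)$.

\emph{The case $e=0$.} The matrix of the linear map $a\mapsto(Sa)[x]$ is $I+O(\delta)$ in $C^1(\ball)$. Inverting it gives a function $\zeta:\ball\to\cL$ with $\zeta(x)[x]=\delta\rho(x)$ and $\|\zeta\|_{C^1(\ball)}\to0$. Thus $J(x)=0$ if and only if $h(x,z+\zeta(x))=0$. By Lemma 3(b), this holds if and only if
\[
x=x^{(i)}(\delta,z+\zeta(x))\quad\text{for some }i\le k(z^\circ).
\]
By Lemma 3(a), for each $i$ the right-hand side is eventually a contraction of $\ball$ into itself, and so has exactly one fixed point $\widehat x_i$. These points are distinct, because the maps $x^{(i)}$ take distinct values at any common argument. Take $\widetilde z_i=z+\zeta(\widehat x_i)$.

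\emph{The case $e\ne0$.} Let $\widehat x$ minimize $J$ on $\ball$. Comparison with $x^{(1)}(\delta,z)$ and (\ref{cone}) give $h(\widehat x,z)\to e$. Hence $w=A(h(\widehat x,z)+\delta\rho(\widehat x))\to e$. For $x\in\ball$, put $\Delta=x-\widehat x$, $d=P_\delta(x)-P_\delta(\widehat x)$ and $\Gamma=\Gamma(x,\widehat x)$. All remainders below are uniform in $x$.

The increment of $h+\delta\rho$ from $\widehat x$ to $x$ is $d+\delta z_1\Delta_v+\delta\,\partial\rho(\widehat x)\Delta+o(\delta|\Delta|^2)$. Its squared $A$-norm is $|d|^2+o(\Gamma)$, since $\delta|d||\Delta|\le\sqrt\delta\,\Gamma$. Therefore
\[
J(x)-J(\widehat x)=2w'\big(d+\delta z_1\Delta_v+\delta\,\partial\rho(\widehat x)\Delta\big)+|d|^2+o(\Gamma).
\]
We eliminate $\Delta_u$ by (\ref{elim}). As $\partial\rho(\widehat x)\to0$, this gives
\begin{equation}
J(x)-J(\widehat x)=2a_0'd+2\delta a_1'\Delta_v+|d|^2+o(\Gamma), \label{incr}
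\end{equation}
where $a_0$ and $a_1$ do not depend on $x$, $a_0\to e$ and $a_1-z_1'a_0\to0$.

By Lemma 3(c) there are $\zeta\to0$ in $\cL$ with $\zeta[\widehat x]=a_0-h(\widehat x,z)$ and $\zeta_1'a_0=a_1-z_1'a_0$. Put $\widetilde z=z+\zeta$. Then $h(x,\widetilde z)=a_0+d+\delta\widetilde z_1\Delta_v$ and $\widetilde z_1'a_0=a_1$. So $|h(x,\widetilde z)|^2-|h(\widehat x,\widetilde z)|^2$ also has the expansion (\ref{incr}), and
\begin{equation}
J(x)-J(\widehat x)=|h(x,\widetilde z)|^2-|h(\widehat x,\widetilde z)|^2+o(\Gamma(x,\widehat x)). \label{match}
\end{equation}
Take $x=x^*=x^{(1)}(\delta,\widetilde z)$. The left-hand side is nonnegative, while by Lemma 4 the right-hand side is at most $-(c-o(1))\Gamma(x^*,\widehat x)$. Hence eventually $\widehat x=x^*$. Lemma 4 and (\ref{match}) then give $J(x)-J(\widehat x)\ge(c-o(1))\Gamma(x,\widehat x)$ for all $x\in\ball$, so the minimizer is unique.\eop

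\noindent\textbf{Proof of Theorem 2.}

\emph{Step 1: the cone.} We start from the identity
\begin{equation}
m\big(\phi_0+(\gamma(v)+a,v)\big)=\bar m(v)+\int_0^1\frac{\partial m}{\partial\phi_1'}\big(\phi_0+(\gamma(v)+ta,v)\big)\,dt\;a. \label{id}
\end{equation}
Put $\chi(a,v)=Da+B(v)$. The right-hand side of (\ref{id}) is $\chi(a,v)+o(|a|+|v|^s)$. We have $D'B=0$ by the definition of $\gamma$, and $B(v)\ne0$ for $v\ne0$ by Definition 1. Therefore
\begin{equation}
|\chi(a,v)|\ge c(|a|+|v|^s). \label{proper}
\end{equation}
It follows that the range of $\chi$ is a closed cone and equals $\cC$.

The same argument verifies the remark after Assumption 5. If $r=1$ and the first nonzero derivative of $\bar m$ had order $s'<s$, then $s'\ge2$ and (\ref{proper}) would hold for the leading term of degree $s'$. Definition 1 would then be met with $s'$.

\emph{Step 2: expansion.} For $\omega=(a,v)$, let $\phi(\omega)=\phi_0+(\gamma(\delta v)+\delta^sa,\delta v)$. The set in the theorem is $\{\omega:\phi(\omega)\in\widehat\Phi_T\}$. It is bounded in probability by Lemma 1(b), (\ref{id}) and (\ref{proper}).

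On any ball, the map $\omega\mapsto\Lambda_\delta^{-1}(\phi(\omega)-\phi_0)$ is bounded in $C^1$, uniformly in $\delta$. Also in $C^1$, we have $\delta^{-s}\bar m(\delta v)=B(v)+\delta B_+(v)+o(\delta)$, and the integral in (\ref{id}) evaluated at $(\delta^sa,\delta v)$ is $D+\delta G_{12}(v)+O(\delta^2)$. With (\ref{exp}) and (\ref{rho}), this gives
\begin{equation}
\sqrt T\,m_T(\phi(\omega))=Z_{0T}+\chi(\omega)+\delta\big[\ell(\omega,Z_T)+\widetilde\rho_T(\omega)\big], \label{exp2}
\end{equation}
where $\ell(\omega,z)=z_1v+G_{12}(v)a+B_+(v)$ and $\|\widetilde\rho_T\|_{C^1}\pto0$ on every ball.

Let $\cA(z_0)=\argmin_\omega|z_0+\chi(\omega)|$. It is compact by (\ref{proper}), and it equals $\{Hz_0\}\times\cV(z_0)$ because $D'B=0$. By tightness and the extended continuous mapping theorem, it suffices to study deterministic sequences $\delta\to0$, $z\to z^\circ$, $A\to I$ and $\widetilde\rho\to0$ in $C^1$. We must show that, for almost every $z^\circ\in\cL$, the set of minimizers of
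\[
J(\omega)=\big|z_0+\chi(\omega)+\delta[\ell(\omega,z)+\widetilde\rho(\omega)]\big|_A^2
\]
on a closed ball with $\cA(z_0^\circ)$ in its interior converges to $\{Hz_0^\circ\}\times\cV^*(z^\circ)$. Since $J\to|z_0^\circ+\chi|^2$ uniformly, all limit points of minimizers lie in $\cA(z_0^\circ)$.

After discarding a null set, we may assume that $e=e(z_0^\circ)$ is unique and, by Sard's theorem, that $-z_0^\circ$ is a regular value of $\chi$. We may also assume that $z_0\mapsto\operatorname{dist}(\omega,\cA(z_0))$ is continuous at $z_0^\circ$ for every $\omega$. For rational $\omega$ this follows from (F3), and it extends to all $\omega$ because the distance is $1$-Lipschitz in $\omega$. This is an instance of the generic continuity of semialgebraic set-valued maps (Daniilidis and Pang, 2011).

\emph{Step 3: the case $e=0$.} The regular value $-z_0^\circ$ is attained. So $q=p$, and $\cA(z_0^\circ)$ is a finite set of roots of $z_0^\circ+\chi$ at which the Jacobian is nonsingular. By $C^1$ convergence and the inverse function theorem, $J$ eventually has exactly one zero near each of these roots, converging to it, and no other zeros. This proves the claim when $e=0$.

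\emph{Step 4: the case $e\ne0$.} We minimize the second term of the expansion of $J$ over the minimizers of the first, as Rotnitzky et al.\ (2000) and DH do for the sign; see Anzellotti and Baldo (1993) for the general principle. Some care is needed, because $z-z^\circ$ and $A-I$ may be much larger than $\delta$.

Let $\bar\eta$ minimize $|z_0+\eta|_A$ over $\eta\in\cC$. Then $\bar\eta$ is bounded, and
\[
2(\eta-\bar\eta)'A(z_0+\bar\eta)+|\eta-\bar\eta|_A^2\ge0\qquad\text{for all }\eta\in\cC .
\]
Choose positive scalars $\lambda\to1$ such that $I-\lambda A$ is positive definite, and put $\widetilde z_0=\lambda A(z_0+\bar\eta)-\bar\eta$. Then $\widetilde z_0\to z_0^\circ$. For $\eta\in\cC$ with $\eta\neq\bar\eta$,
\[
|\widetilde z_0+\eta|^2-|\widetilde z_0+\bar\eta|^2\ge|\eta-\bar\eta|^2-\lambda|\eta-\bar\eta|_A^2>0 .
\]
Thus $\cA(\widetilde z_0)=\chi^{-1}(\bar\eta)$. By the continuity assumed in Step 2, for any $\omega^*\in\cA(z_0^\circ)$ there are $\bar\omega\to\omega^*$ with $\chi(\bar\omega)=\bar\eta$.

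Uniformly on the ball,
\[
J(\omega)=|z_0+\chi(\omega)|_A^2+2\delta\,(z_0^\circ+\chi(\omega))'\ell(\omega,z^\circ)+o(\delta),
\]
and $\bar\omega$ minimizes the first term exactly. Let minimizers $\widehat\omega$ of $J$ converge to $\omega^\circ$ along a subsequence. Dividing the inequality $J(\widehat\omega)-J(\bar\omega)\le0$ by $2\delta$ and passing to the limit gives $e'\ell(\omega^\circ,z^\circ)\le e'\ell(\omega^*,z^\circ)$. As $\omega^*\in\cA(z_0^\circ)$ was arbitrary, $\omega^\circ\in\{Hz_0^\circ\}\times\cV^*(z^\circ)$. This proves the claim when that set is a singleton.

\emph{Step 5: Assumption 4 is sufficient.} Condition on $\cZ_0$, with $\cE\neq0$. Then $R(v,\cZ)=t'v+f(v)$, where $f$ is a fixed continuous function and $t=\cZ_1'\cE$ has a density. The function $t\mapsto\min_{v\in\cV(\cZ_0)}[t'v+f(v)]$ is finite and concave, so it is differentiable almost everywhere. At a point of differentiability every minimizer equals the gradient, and so the minimizer is unique.\eop

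\noindent\textbf{Proof of Corollary 1.}

The set $\cV(\cZ_0)$ is $\{Y^{1/s}\}$ for odd $s$ and $\{\pm V^{1/s}\}$ for even $s$. In the even case $R(v,\cZ)=v\cR$ on this set. So (a) and (b) follow from Theorem 2. If $q=p$, then $(D\ \ b)$ is nonsingular, and $\cE$ is orthogonal to its columns when $Y>0$. Hence $\cE=0$ on that event, and (c) follows from Step 3.

For (d), take the deterministic sequences of Step 2 with $Y<0$ at $z^\circ$. Then $\cA(z_0^\circ)=\{(Hz_0^\circ,0)\}$. So any minimizers $(\widehat a,\widehat v)$ converge to this interior point, and their residuals converge to $e$. The first-order condition for $v$ is
\[
\big(sb\,\widehat v^{\,s-1}+\delta\,[z_1^\circ+G_{12}(1)Hz_0^\circ+o(1)]\big)'(e+o(1))=0 .
\]
Since $b'e=-\sigma Y\ne0$, it follows that $\widehat v^{\,s-1}/\delta\to\cR/(s\sigma Y)$, where $\cR$ and $Y$ are evaluated at $z^\circ$. In the sample, $\widehat v^{\,s-1}/\delta=\sqrt T(\hphi_2-\phi_{0,2})^{s-1}$. As $s-1$ is odd and $\Pr(Y=0)=0$, the extended continuous mapping theorem gives (d).\eop

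\section*{References}

\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item Amengual, D., X. Bei and E. Sentana (2025). Hypothesis tests with a repeatedly singular information matrix. Working paper, CEMFI.
\item Anzellotti, G. and S. Baldo (1993). Asymptotic development by $\Gamma$-convergence. \emph{Applied Mathematics and Optimization} 27, 105--123.
\item Bochnak, J., M. Coste and M.-F. Roy (1998). \emph{Real Algebraic Geometry}. Springer.
\item Chernoff, H. (1954). On the distribution of the likelihood ratio. \emph{Annals of Mathematical Statistics} 25, 573--578.
\item Cox, G. (2020). Almost sure uniqueness of a global minimum without convexity. \emph{Annals of Statistics} 48, 584--606.
\item Daniilidis, A. and C.H.J. Pang (2011). Continuity and differentiability of set-valued maps revisited in the light of tame geometry. \emph{Journal of the London Mathematical Society} 83, 637--658.
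\item Dovonon, P. and A.R. Hall (2018). The asymptotic properties of GMM and indirect inference under second-order identification. \emph{Journal of Econometrics} 205, 76--111.
\item Dovonon, P., A.R. Hall and F. Kleibergen (2020). Inference in second-order identified models. \emph{Journal of Econometrics} 218, 346--372.
\item Dovonon, P. and E. Renault (2009). GMM overidentification test with first order underidentification. Working paper.
\item Dovonon, P. and E. Renault (2013). Testing for common conditionally heteroskedastic factors. \emph{Econometrica} 81, 2561--2586.
\item Drton, M. (2009). Likelihood ratio tests and singularities. \emph{Annals of Statistics} 37, 979--1012.
\item Drusvyatskiy, D., A.D. Ioffe and A.S. Lewis (2016). Generic minimizing behavior in semialgebraic optimization. \emph{SIAM Journal on Optimization} 26, 513--534.
\item Kruiniger, H. (2026). Large sample properties of GMM estimators under second-order identification. arXiv:2307.13475, version of 3 August 2026 (first posted July 2023).
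\item Lee, J.H. and Z. Liao (2018). On standard inference for GMM with local identification failure of known forms. \emph{Econometric Theory} 34, 790--814.
\item \L ojasiewicz, S. (1959). Sur le probl\`eme de la division. \emph{Studia Mathematica} 18, 87--136.
\item Newey, W.K. and D. McFadden (1994). Large sample estimation and hypothesis testing. In \emph{Handbook of Econometrics}, Vol.\ 4, 2111--2245. Elsevier.
\item Paw\l ucki, W. (1984). Le th\'eor\`eme de Puiseux pour une application sous-analytique. \emph{Bulletin of the Polish Academy of Sciences, Mathematics} 32, 555--560.
\item Radchenko, P. (2008). Mixed-rates asymptotics. \emph{Annals of Statistics} 36, 287--309.
\item Rotnitzky, A., D.R. Cox, M. Bottai and J. Robins (2000). Likelihood-based inference with singular information matrix. \emph{Bernoulli} 6, 243--284.
\item Sargan, J.D. (1983). Identification and lack of identification. \emph{Econometrica} 51, 1605--1633.
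\end{list}

\end{document}
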